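\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Qi}{\mathbb{Q}(\mathrm{i})}
\newcommand{\X}{\mathbf{X}}
\newcommand{\tp}{^{\mathrm{T}}}

\begin{document}
\title{The Worst-Case Complexity of Noise-Free\\ Two-Dimensional Line Spectrum Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In one dimension, a sum of exponentials that is uniquely determined by its noise-free uniform samples can be recovered in polynomial time. This paper shows that the same is false in two dimensions, unless $\mathrm{NP}=\mathrm{RP}$. For any fixed $\epsilon,\delta\in(0,1)$, recovering $L\le N^{1+\epsilon}$ undamped sinusoids from an exact $N\times N$ snapshot is NP-hard under randomized reductions. This holds even if the sparsest decomposition is unique, the amplitudes have bounded dynamic range, and the frequencies are $(2-\delta)/N$-separated. Both the constant $2$ and the exponent $1$ are sharp. With exact data, recovery takes polynomial time if the separation is at least $(2+\delta)/N$ and $L<\delta N^2/108$. It also takes polynomial time, without any separation, if $L=\mathcal{O}(N)$ and the sparsest decomposition into possibly damped exponentials is unique. The same construction shows that computing the Waring rank of a form in three variables is NP-hard under randomized reductions. All results concern exact arithmetic, and none asserts stability under noise.
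\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{wo}-dimensional (2-D) line spectrum estimation asks for the frequencies of $L$ superimposed plane waves, given their samples on a rectangular array. It underlies direction finding with planar arrays, radar imaging and MIMO channel estimation. Without noise, its one-dimensional (1-D) counterpart is completely understood. A decomposition of $N$ samples into complex exponentials can be unique only if $L\le N/2$, and in that range Prony's method finds it.

No such universal method is known for an $N\times N$ array. Algebraic methods built on enhanced Hankel matrices \cite{hua} handle about $N^2/4$ sources \cite{jiang}, or $0.34N^2$ undamped sources \cite{liu}, provided that the frequencies are generic. Necessary and sufficient conditions for uniqueness are available, but they can be difficult to check \cite{sorensen}. Guarantees for arbitrary configurations typically assume a frequency separation of $C/N$. This is the case for total variation minimization, with $C\approx4.76$ for real amplitudes \cite{candes}, and for MUSIC and Prony-type methods \cite{liao,kunis,fannjiang}.

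Semidefinite formulations of atomic norm minimization (ANM) add a second restriction, namely that $L$ is at most the side length of the array \cite{chi,yang}. Zhang, Wang and Tian \cite{zhang} decouple the 2-D problem into two one-level Toeplitz matrices under this restriction and a separation condition on one axis. They attribute the bound on $L$ to the semidefinite program and the Vandermonde decomposition, and they suggest that a different procedure might avoid it. They also observe that their separation condition is conservative. This raises a basic question. Are restrictions on separation and source count defects of particular algorithms, or must every efficient algorithm have them?

Known negative results do not answer this question. Some are statistical and concern signals that the data cannot distinguish \cite{moitra,chenmoitra}. Others apply to one family of methods \cite{dacosta,efremenko}. The NP-hardness results for sparse approximation \cite{natarajan} and Reed--Solomon decoding \cite{guruswami} place the hard instance in the dictionary, and those for tensor rank \cite{hastad,shitov} let the number of variables grow. Here the dictionary is fixed and there are only two variables. To our knowledge, no hardness result was known for this setting.

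This paper shows that, in the worst case and unless $\mathrm{NP}=\mathrm{RP}$, an efficient algorithm must have one of the two restrictions, and it locates both thresholds. For exact data that determine $L\le N^{1+\epsilon}$ sinusoids uniquely, with $0<\epsilon<1$, recovery is NP-hard at separation $(2-\delta)/N$. It becomes polynomial if the separation is raised to $(2+\delta)/N$, or if $L$ is lowered to $\mathcal{O}(N)$.

The hard signals live on a grid of horizontal and vertical lines in the frequency plane. Each line has two states with identical samples, and a source disappears from a crossing when the states of its two lines are compatible. Sparsity then becomes the Gale--Berlekamp switching game, whose hardness is due to Roth and Viswanathan \cite{roth}. The main difficulty is the continuum of other decompositions. We show that a line which leaves its two states gains, up to one source, no more than it would by choosing a state at random.

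Several ingredients are classical. Interlacing combs with equal low-frequency content are a standard obstruction in super-resolution. Our description of the decompositions on one line is a form of Sylvester's theory \cite{comas}, and the analysis of the grid was guided by the link between secant varieties and rank-two bundles \cite{lange}. Hankel ranks are used to confine decompositions to a curve in \cite{angelini}. The positive results use Reider's method \cite{reider}.

Section II states the problem and Section III reviews the matrix pencil. Section IV presents the results, and Section V gives the reduction. Section VI discusses consequences and limitations, and Section VII concludes. The remaining proofs are in the appendices.

\section{Signal Model and Problem Statement}

A \emph{decomposition} of $\X\in\C^{N\times N}$ is a measure $\mu=\sum_{l=1}^L s_l\delta_{(x_l,y_l)}$, with distinct nodes $(x_l,y_l)\in\C^2$ and nonzero amplitudes $s_l\in\C$, such that
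\begin{equation}\label{eq:model}
X_{\alpha\beta}=\sum_{l=1}^L s_l\,x_l^\alpha y_l^\beta,\qquad 0\le\alpha,\beta\le N-1.
\end{equation}
We write $\#\mu=L$ for its number of atoms. The decomposition is \emph{undamped} if $x_l=e^{2\pi\ii f_{x,l}}$ and $y_l=e^{2\pi\ii f_{y,l}}$ with real frequencies. Its \emph{separation} is then
\[
\Delta=\min_{l\ne l'}\max\{|f_{x,l}-f_{x,l'}|,\ |f_{y,l}-f_{y,l'}|\},
\]
where distances are taken modulo $1$.

\begin{definition}
A decomposition $\mu$ of $\X$ is \emph{identifiable} if $\X$ has no other decomposition, damped or undamped, with at most $\#\mu$ atoms.
\end{definition}

An algorithm receives $L$ and the exact matrix $\X$, whose entries lie in $\Qi$ and are written in binary. It \emph{recovers $\mu$ in polynomial time} if it outputs the nodes to accuracy $2^{-B}$ in time polynomial in $B$ and the input length.

Let $R_t$ be the space of polynomials of degree at most $t$ in each of $x$ and $y$. Knowing $\X$ is the same as knowing $\mu(g)=\int g\,d\mu$ for all $g\in R_{N-1}$. For a finite set $Z\subset\C^2$, let $r_Z(t)$ be the rank of the evaluation map $R_t\to\C^Z$. We call $Z$ \emph{$t$-independent} if $r_Z(t)=|Z|$.

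\section{Recovery by the Matrix Pencil}

We recall the standard method \cite{hua} in the form needed later. Put $n=\lfloor (N-2)/2\rfloor$. Let $\mathbf H,\mathbf H_x,\mathbf H_y$ be the matrices, in the monomial basis of $R_n$, of the bilinear forms $\mu(gg')$, $\mu(xgg')$ and $\mu(ygg')$. Their entries are entries of $\X$. If $\mathbf V$ is the $L\times(n+1)^2$ evaluation matrix of the nodes and $\mathbf S=\mathrm{diag}(s_l)$, then
\[
\mathbf H=\mathbf V\tp\mathbf S\mathbf V,\qquad
\mathbf H_x=\mathbf V\tp\mathbf S\,\mathrm{diag}(x_l)\mathbf V,\qquad
\mathbf H_y=\mathbf V\tp\mathbf S\,\mathrm{diag}(y_l)\mathbf V.
\]

\begin{lemma}\label{lm:pencil}
If the nodes of $\mu$ are $n$-independent, then $\mu$ is identifiable and can be recovered in polynomial time.
\end{lemma}

\begin{proof}
The matrix $\mathbf H$ has rank $L$. Take $\mathbf B$ with $L$ columns such that $\mathbf B\tp\mathbf H\mathbf B$ is invertible, for example a matrix that selects $L$ independent columns of $\mathbf H$. Then
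\begin{equation}\label{eq:pencil}
\mathbf M_x=(\mathbf B\tp\mathbf H\mathbf B)^{-1}\mathbf B\tp\mathbf H_x\mathbf B=(\mathbf{VB})^{-1}\mathrm{diag}(x_l)\,\mathbf{VB},
\end{equation}
and likewise for $\mathbf M_y$. The nodes are the joint eigenvalues of these two matrices over $\Qi$. Any decomposition with at most $L$ atoms has an evaluation matrix of rank $L$, so it has the same nodes and hence the same amplitudes.
\end{proof}

\section{Main Results}

\subsection{Hardness of Recovery}

\begin{theorem}\label{th:hard}
Fix $\epsilon,\delta\in(0,1)$. There is a constant $C=C(\delta)$ with the following property. Suppose that $\X\in\Qi^{N\times N}$ is promised to have an undamped, identifiable decomposition with
\[
L\le N^{1+\epsilon},\qquad \Delta\ge\frac{2-\delta}{N},\qquad \frac1C\le|s_l|\le C .
\]
Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds the $L$ frequency pairs to within $1/(4N)$, with probability at least $2/3$, for every such input $(\X,L)$.
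\end{theorem}

The proof is given in Section V.

\subsection{Matching Tractability Results}

\begin{theorem}\label{th:sep}
Let $\delta\in(0,1)$. An undamped decomposition with
\[
\Delta\ge\frac{2+\delta}{N},\qquad L<\frac{\delta N^2}{108}
\]
is identifiable. The matrix pencil recovers it from exact data in polynomial time.
\end{theorem}

\begin{theorem}\label{th:lin}
For every fixed integer $c\ge1$, there is a polynomial-time algorithm that recovers from exact data every identifiable decomposition with $L\le cN$. The nodes may be damped and arbitrarily close.
\end{theorem}

Both proofs are in Appendix D.

\subsection{Hardness of Counting the Sources}

The \emph{Waring rank} of a form of degree $d$ is the least number of $d$-th powers of complex linear forms whose sum is that form.

\begin{theorem}\label{th:rank}
Unless $\mathrm{NP}=\mathrm{RP}$, neither of the following can be computed in randomized polynomial time:
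\begin{enumerate}
\item the least number of atoms in a decomposition of a given $\X\in\Qi^{N\times N}$;
\item the Waring rank of a form in three variables, given by the list of all its rational coefficients.
\end{enumerate}
\end{theorem}

The proof is in Appendix E. For forms in two variables, Sylvester's algorithm computes the Waring rank efficiently \cite{comas}.

\section{Construction of Hard Signals}

In this section $m$ is a large even integer, $N\ge m^3$, and $2m$ divides $N+1$. We put
\[
h=\frac{N-1}{2},\qquad k=\frac{N+1-m}{2}.
\]

\subsection{A Line with Two States}

Let $a_1,\dots,a_m$ be distinct points and $A(z)=\prod_i(z-a_i)$. Let $P$ and $Q$ be polynomials of degree $k$ such that $APQ$ has $N+1$ simple roots. For $\kappa\neq0$, define a measure $\omega$ on these roots by
\begin{equation}\label{eq:omega}
\frac{\kappa}{A(z)P(z)Q(z)}=\sum_p\frac{\omega(p)}{z-p}.
\end{equation}
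The left side is $\mathcal O(z^{-N-1})$ at infinity, so $\omega$ annihilates all polynomials of degree less than $N$. Write $\omega_A,\omega_P,\omega_Q$ for the parts of $\omega$ on the roots of $A,P,Q$. The two \emph{states}
\begin{equation}\label{eq:states}
\mu^{+}=\omega_P+\tfrac12\omega_A,\qquad \mu^{-}=-\omega_Q-\tfrac12\omega_A
\end{equation}
differ by $\omega$. They therefore have the same $N$ samples.

\begin{lemma}\label{lm:line}
Fix $\delta\in(0,1)$ and let $m$ be large. One can compute $a_1,\dots,a_m\in\Qi$ on the unit circle with the following property. Given signs $\varepsilon_i\in\{\pm1\}$ and rationals $\tau_i\in[1,1+1/N]$, one can compute $\kappa,P,Q$ over $\Qi$, and one root of $P$ in $\Qi$, such that:
\begin{enumerate}
\item The roots of $APQ$ are simple, lie on the unit circle, and are $0.7/N$-separated in frequency. The roots of $AP$ are $(2-\delta)/N$-separated, and so are those of $AQ$.
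\item All weights of $\omega$ have modulus in $[1/C,C]$, where $C=C(\delta)$, and $\omega(a_i)=\varepsilon_ia_i^{-h}$.
\item $Q(a_i)/P(a_i)=c_i/\tau_i^2$, where $c_i\ne0$ does not depend on $\tau_1,\dots,\tau_m$.
\end{enumerate}
All computations take polynomial time.
\end{lemma}

The proof is in Appendix A.

\subsection{A Grid of Lines}

Fix a sign matrix $\sigma\in\{\pm1\}^{m\times m}$. The grid consists of the vertical lines $x=a_i$ and the horizontal lines $y=a_j$.

On the vertical line $i$, apply Lemma \ref{lm:line} with all signs and all $\tau$ equal to $1$, and multiply $\kappa$ by $a_i^{-h}$. On the horizontal line $j$, apply it with $\varepsilon_i=-\sigma_{ij}$ and $\tau_i=\tau_{ij}$, and multiply $\kappa$ by $a_j^{-h}$. The $\tau_{ij}$ are drawn independently and uniformly from $2^{m^3}$ equispaced rationals in $[1,1+1/N]$.

For $u,v\in\{\pm1\}^m$, let $\mu_{u,v}$ be the sum of state $u_i$ on each vertical line $i$ and state $v_j$ on each horizontal line $j$. All these measures have the same sample matrix $\X$. Its entries lie in $\Qi$. They are computed in polynomial time by splitting \eqref{eq:omega} into three fractions with denominators $A,P,Q$ and expanding at infinity.

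The amplitude of $\mu_{u,v}$ at the crossing $(a_i,a_j)$ is $\frac12(a_ia_j)^{-h}(u_i-\sigma_{ij}v_j)$. It has modulus $0$ or $1$. Hence
\begin{equation}\label{eq:count}
\#\mu_{u,v}=L(u,v):=2mk+\tfrac12\big(m^2-u\tp\sigma v\big)\le 2mk+m^2=m(N+1).
\end{equation}
Every $\mu_{u,v}$ has separation at least $(2-\delta)/N$. Indeed, any two of its nodes have a coordinate in which they are distinct roots of one of the polynomials $AP$ or $AQ$.

The next proposition controls all other decompositions. We extend the formula for $L(u,v)$ to \emph{labels} $u,v\in\{-1,0,1\}^m$, and we let $z(u,v)$ be the number of zero labels.

\begin{proposition}\label{prop:sound}
For every $\sigma$, the following holds with probability $1-o(1)$ over the $\tau_{ij}$, as $m\to\infty$. To each decomposition $\nu$ of $\X$ with $\#\nu\le2mk+m^2$, one can assign labels $u,v\in\{-1,0,1\}^m$ such that
\begin{equation}\label{eq:sound}
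\#\nu\ \ge\ L(u,v)-z(u,v).
\end{equation}
If $z(u,v)=0$, then $\nu=\mu_{u,v}$.
\end{proposition}

The proof is in Appendix B. The term $z(u,v)$ is absorbed by a suitable choice of $\sigma$.

\begin{lemma}\label{lm:sign}
A randomized polynomial-time algorithm maps a Boolean circuit to a sign matrix $\sigma$ of even order $m$ with the following property. If the circuit has exactly one satisfying assignment, then with probability $1-o(1)$ there are $u^*,v^*\in\{\pm1\}^m$ such that
\begin{equation}\label{eq:stiff}
u\tp\sigma v+2z(u,v)<(u^*)\tp\sigma v^*\qquad\text{for all labels }(u,v)\ne\pm(u^*,v^*).
\end{equation}
The assignment can be read from either of $\pm(u^*,v^*)$.
\end{lemma}

The proof is in Appendix C.

\subsection{Proof of Theorem \ref{th:hard}}

By the Valiant--Vazirani theorem \cite{valiant}, $\mathrm{NP}=\mathrm{RP}$ if the satisfying assignment of every uniquely satisfiable circuit can be found in randomized polynomial time. Given such a circuit, construct $\sigma$ by Lemma \ref{lm:sign}. Put $N+1=2m^{\lceil3/\epsilon\rceil}$ and construct $\X$ as above.

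Let $L_0=L(u^*,v^*)$. With probability $1-o(1)$, both \eqref{eq:sound} and \eqref{eq:stiff} hold. Then $\X$ has exactly two decompositions with at most $L_0$ atoms, namely $\mu_{u^*,v^*}$ and $\mu_{-u^*,-v^*}$.

To break the tie, let $\lambda$ be the atom of state $+$ on the first vertical line at the known root of $P$. Subtract its samples from $\X$ to obtain $\X'\in\Qi^{N\times N}$. Suppose that $\nu'$ decomposes $\X'$ with at most $L_0-1$ atoms. Then $\nu'+\lambda$ is one of the two decompositions above. It has $L_0$ atoms, so it contains the node of $\lambda$, and only one of the two does. Hence $\X'$ has an identifiable decomposition with $L_0-1\le m(N+1)\le N^{1+\epsilon}$ atoms. It is undamped and has the required separation and amplitudes.

Run the supposed algorithm on $\X'$ for each of the $m^2+1$ possible values of $L_0-1$, stopping each run at its time bound. Consider the run with the correct value. By Lemma \ref{lm:line}(1), a line is in state $+$ exactly when some estimate lies within $1/(4N)$ of the known root of $P$ on that line. This reveals $\pm(u^*,v^*)$ and thus the satisfying assignment, which can be checked. \hfill$\blacksquare$

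\section{Analysis}

\subsection{Frequency Resolution}

Fix $0<\epsilon<1$, and consider identifiable undamped signals with $L\le N^{1+\epsilon}$ and $\Delta\ge\gamma/N$. By Theorems \ref{th:hard} and \ref{th:sep}, noise-free recovery is hard for each $\gamma<2$, and it is polynomial for each $\gamma>2$ once $N$ is large. It is classical that uniqueness can fail below $2/N$. Theorem \ref{th:hard} shows that excluding all ambiguous signals does not remove the threshold. In 1-D it does.

\subsection{Number of Sources}

Theorem \ref{th:lin} shows that the bound $L\le N$ discussed in \cite{zhang} can be exceeded by any constant factor, with identifiability as the only assumption. Theorem \ref{th:hard} shows that, under this assumption alone, it cannot be exceeded by any power of $N$ unless $\mathrm{NP}=\mathrm{RP}$. This applies to every polynomial-time method, convex or not. In particular, no polynomial-time decoupling into 1-D problems followed by pairing can recover all identifiable 2-D signals.

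\subsection{Limitations}

The hardness is a worst-case statement, so it does not conflict with results for generic frequencies. The reductions are randomized. Theorem \ref{th:sep} does not cover $L\ge\delta N^2/108$, and the exponent of the running time in Theorem \ref{th:lin} grows with $c$.

We give no bounds on noise amplification, and the hard signals should not be assumed well conditioned. Each of their atoms has two parameter derivatives that annihilate all multiples of $A(x)A(y)$, and an atom at a crossing has three. Such functionals on $R_{N-1}$ form a space of dimension $4mk+m^2-2m$. The Jacobian of \eqref{eq:model} is therefore singular when at least a third of the crossings are occupied, although the decomposition is unique. We leave open whether hardness persists for well-conditioned signals.

\section{Conclusion}

In 2-D, identifiability from exact samples does not imply efficient recovery, unless $\mathrm{NP}=\mathrm{RP}$. For spectra with at most $N^{1+\epsilon}$ sources, $0<\epsilon<1$, the worst-case transition occurs at separation $2/N$. Without separation, it occurs between $\mathcal O(N)$ and $N^{1+\epsilon}$ sources. Assumptions such as separation, genericity or a small source count thus have a computational role in addition to their statistical one.

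\appendices

\section{Proof of Lemma \ref{lm:line}}

Implied constants may depend on $\delta$. Put $M=N+1$ and $\eta=m^2/N\le N^{-1/3}$. The \emph{position} $t\in\mathbb R/M\mathbb Z$ denotes the point $e^{2\pi\ii t/M}$.

\subsection{A Model Configuration}

Define $d_+(0)=\frac12$ and
\[
d_+(l)=\max\{l,\ \tfrac52+(l-1)(1-\tfrac\delta4)\}\quad(l\ge1),\qquad
d_+(l)=\min\{l,\ -\tfrac32+(l+1)(1-\tfrac\delta4)\}\quad(l\le-1).
\]
Consecutive values differ by at least $1-\delta/4$, and the two gaps next to $\frac12$ equal $2$. Let $d_-(l)=1-d_+(1-l)$ be the mirror image about $\frac12$, so that $d_-(1)=\frac12$. Both maps are the identity outside a range $-J<l\le J$, with $J=J(\delta)$.

Start from the $M$ integer positions. For each $i=1,\dots,m$, move the point with index $iM/m+l$ to position $iM/m+d_{\varepsilon_i}(l)$, for $-J\le l\le J+1$. Call these points cluster $i$. The position $iM/m+\frac12$ is then occupied for either sign, and we call this point $a_i$. Since $M/m$ is even, its index $l$ satisfies $(-1)^l=\varepsilon_i$.

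Let $z_l$ denote the point with index $l$, and put $\rho_l=\prod_{l'\ne l}|z_l-z_{l'}|$. We claim that
\begin{equation}\label{eq:rho}
\rho_l\asymp M\ \text{ for all }l,\qquad\text{and the values of $\rho_l$ at $a_1,\dots,a_m$ agree up to factors }1+\mathcal O(\eta).
\end{equation}
First suppose that only the cluster nearest to $z_l$ has been moved. Before the move, $\rho_l=M$. If $z_l$ lies outside the cluster, the move changes $\mathcal O(1)$ factors by bounded ratios. If $z_l$ lies inside, at position $t$, then the product of its distances to the outside points equals $|2\sin\pi t|$ divided by the product of its distances to the $2J+2$ original cluster points. This quotient, extended by continuity, is of order $M^{2J+2}$. Each of the other $2J+1$ factors of $\rho_l$ is of order $1/M$. So $\rho_l\asymp M$ in both cases. By rotation and reflection, the value at $a_i$ depends on neither $i$ nor $\varepsilon_i$. Moving the remaining clusters changes $\mathcal O(m)$ factors by $1+\mathcal O(m/M)$ each, which proves \eqref{eq:rho}.

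Now replace each point by a point of $\Qi$ on the unit circle within distance $M^{-4}$, using the same $a_i$ for all sign patterns. This preserves \eqref{eq:rho}. Assign the $2k$ points other than the $a_i$ alternately, in cyclic order, as the roots of monic polynomials $P_0$ and $Q_0$. Each $a_i$ then has one neighbor $p_i$ that is a root of $P_0$ and one neighbor $q_i$ that is a root of $Q_0$.

The identity $e^{\ii\theta}-e^{\ii\theta'}=2\ii e^{\ii(\theta+\theta')/2}\sin\frac{\theta-\theta'}2$ gives
\[
\frac1{(AP_0Q_0)'(z_l)}=\phi\,\frac{(-1)^lz_l^{-h}}{\rho_l},
\]
where $|\phi|=1$ and $\phi$ does not depend on $l$. Choose $\kappa\in\Qi$ so that $\kappa/(AP_0Q_0)$ has residue $\varepsilon_1a_1^{-h}$ at $a_1$. By \eqref{eq:rho}, all residues have modulus of order $1$. The residue at $a_i$ is $\beta_i\varepsilon_ia_i^{-h}$, where $\beta_i=1+\mathcal O(\eta)$. The number $\beta_i$ is real and lies in $\Qi$, so it is rational.

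\subsection{Exact Correction}

Put $P=P_0\Phi$, where
\[
\Phi(z)=1+\sum_{i=1}^m w_i\,\ii\,\frac{z+p_i}{z-p_i}.
\]
On the unit circle, the function multiplying $w_i$ is $\cot\frac{\theta-\arg p_i}{2}$, with $z=e^{\ii\theta}$. The conditions $\Phi(a_i)=\tau_i$ form a rational linear system for the $w_i$. Its diagonal entries have modulus of order $M$, and its other entries are $\mathcal O(m)$. It therefore has a rational solution with $w_i=\mathcal O(\eta/M)$.

Near $p_i$ we have $\Phi=1+o(1)+w_i\cot\frac{\theta-\arg p_i}2$. So the continuous real function $\Phi\sin\frac{\theta-\arg p_i}2$ changes sign within $\mathcal O(\eta/M)$ of $\arg p_i$. This accounts for all $m$ roots of the polynomial $\Phi\prod_i(z-p_i)$. Thus $P$ arises from $P_0$ by moving each $p_i$ along the circle by $\mathcal O(\eta/M)$, and multiplying by $\Phi(\infty)=1+o(1)$. Its other roots remain in $\Qi$.

Construct $Q$ from $Q_0$ and the $q_i$ in the same way, with the values $\beta_i/\tau_i$ in place of $\tau_i$. Then $\omega(a_i)=\varepsilon_ia_i^{-h}$ exactly, and part 3 holds with $c_i=\beta_iQ_0(a_i)/P_0(a_i)$. Each $\rho_l$ changes by a factor $1+\mathcal O(\eta\log M)=1+o(1)$, which gives part 2.

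Finally, consecutive roots of $APQ$ are at least $1-\delta/4-o(1)$ positions apart. Consecutive roots of $AP$, or of $AQ$, are at least $2-\delta/2-o(1)$ positions apart. This gives part 1. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:sound}}

Let $Z$ be the set of nodes of $\nu$. The first three steps hold for every choice of the $\tau_{ij}$.

\subsection{All Nodes Lie on the Grid}

Let $Z_0$ be the set of nodes of any $\mu_{u,v}$. On each line, select $h-m+1=k-m/2$ nodes of $Z_0$ that are not crossings. The polynomials
\begin{equation}\label{eq:isolate}
A(x)\,\frac{A(y)}{y-a_j}\,g(x)
\end{equation}
vanish on every line except the horizontal line $j$. With $\deg g\le h-m$, they lie in $R_h$ and take arbitrary values at the selected nodes of that line. The same holds for vertical lines, so $r_{Z_0}(h)\ge2mk-m^2$.

The bilinear form $(g,g')\mapsto\mu_{u,v}(gg')$ on $R_h$ depends only on $\X$. By Sylvester's rank inequality, its rank is at least $2r_{Z_0}(h)-|Z_0|\ge2mk-3m^2$. Its rank is also at most $r_Z(h)$. Hence
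\[
|Z|-r_Z(h)\le4m^2 .
\]

The function $r_Z(t)$ increases strictly until it reaches $|Z|$. Indeed, if $r_Z(t)=r_Z(t+1)$, then the image of $R_t$ in $\C^Z$ is closed under multiplication by $x$ and $y$, so it is all of $\C^Z$. Thus $Z$ is $(h+4m^2)$-independent.

For $p\in Z$, take $g\in R_{h+4m^2}$ equal to $1$ at $p$ and to $0$ on the rest of $Z$. Since $h\ge4m^2+m$, the polynomial $A(x)A(y)g$ lies in $R_{N-1}$. It is annihilated by $\mu_{u,v}$, and hence by $\nu$. So $A(x)A(y)$ vanishes at $p$.

\subsection{Splitting into Lines}

For a line $\ell$, let $\nu_\ell$ be the part of $\nu$ on $\ell$ away from the crossings, viewed as a measure in one variable. Test $\nu$ against \eqref{eq:isolate}, or its vertical counterpart, with $\deg g\le N-1-m$. This shows that $\nu_\ell-\mu_\ell^+$ annihilates the multiples of $A$ of degree less than $N$. Hence there is a measure $\chi_\ell$ on the roots of $A$ such that $\nu_\ell+\chi_\ell$ has the same $N$ samples as $\mu_\ell^\pm$.

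The measures $\sum_\ell(\nu_\ell+\chi_\ell)$ and $\nu$ have the same samples and agree away from the crossings. The crossings are $(m-1)$-independent, so the two measures are equal. The amplitude of $\nu$ at a crossing is therefore the sum of the weights of the two measures $\chi_\ell$ there.

\subsection{Decompositions on One Line}

Fix a line and drop the index $\ell$. Let $S$ be the monic polynomial whose roots are the nodes of $\nu_\ell$, and write $\deg S=k+e$. Let $G,G_+,G_-$ be the Cauchy transforms of $\nu_\ell+\chi$, $\mu^+$ and $\mu^-$, defined as on the right side of \eqref{eq:omega}. Their differences are $\mathcal O(z^{-N-1})$ at infinity. Since $2k+m=N+1$,
\begin{equation}\label{eq:UV}
G-G_-=\frac{\kappa U}{SAQ},\qquad G_+-G=\frac{\kappa V}{SAP}
\end{equation}
for polynomials $U,V$ of degree at most $e$. The two sides add up to $\kappa/(APQ)$, so
\[
S=UP+VQ .
\]
In particular $e\ge0$. Taking residues in \eqref{eq:UV} at a root $a$ of $A$, where $S(a)\ne0$, gives
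\begin{equation}\label{eq:zeta}
\chi(a)=\frac{\omega(a)}2\cdot\frac{1-\psi(a)}{1+\psi(a)},\qquad
\psi(a)=\frac{V(a)Q(a)}{U(a)P(a)}\in\C\cup\{\infty\}.
\end{equation}

If $V\equiv0$, then $G=G_+$, and we give the line the label $+1$. If $U\equiv0$, then $G=G_-$, and the label is $-1$. In both cases $e=0$. Otherwise the label is $0$, and we call the line \emph{free}. If no line is free, then $\nu=\mu_{u,v}$.

Replacing $\psi$ by $1/\psi$ changes the sign of \eqref{eq:zeta}. So the crossing $(a_i,a_j)$ is \emph{empty}, meaning that it is not a node of $\nu$, exactly when
\begin{equation}\label{eq:empty}
\psi_j^{\mathrm{hor}}(a_i)=\psi_i^{\mathrm{ver}}(a_j)^{\sigma_{ij}} .
\end{equation}

\subsection{Free Lines Empty Few Crossings}

Let $\mathcal F$ be the set of free lines, and let $E$ be the number of empty crossings that lie on at least one of them. We claim that with probability $1-o(1)$, simultaneously for all $\nu$,
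\begin{equation}\label{eq:generic}
E\le\sum_{\ell\in\mathcal F}(2e_\ell+2).
\end{equation}

For $\ell\in\mathcal F$, let $d_\ell$ be the number of roots of $A$ at which $U_\ell V_\ell$ vanishes. The two polynomials cannot vanish at the same root of $A$. After dividing out one linear factor for each such root, all the $U_\ell$ and $V_\ell$ together are described by
\[
p=\sum_{\ell\in\mathcal F}(2e_\ell+2-d_\ell)
\]
coefficients. At most $\sum_\ell d_\ell$ of the $E$ crossings have the value $0$ or $\infty$ in \eqref{eq:empty}. At each of the others, both lines are free. There \eqref{eq:empty} expresses the number $t_{ij}=Q_j^{\mathrm{hor}}(a_i)/P_j^{\mathrm{hor}}(a_i)$ as a quotient of two quadratic polynomials in the $p$ coefficients, with nonzero denominator.

Suppose that \eqref{eq:generic} fails. Then there are $p+1\le m^2$ such crossings. Define a \emph{pattern} to consist of the set $\mathcal F$, the integers $e_\ell\le m^2$, the roots of $A$ at which each $U_\ell$ and each $V_\ell$ vanishes, and these $p+1$ crossings. There are $2^{\mathcal O(m^2)}$ patterns. Each pattern fixes the $p+1$ rational functions, and these do not depend on the $\tau_{ij}$.

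Any $p+1$ such functions of $p$ variables satisfy a nonzero polynomial relation of degree at most $D=(2p+2)^p$ in each argument. To see this, note that there are $(D+1)^{p+1}$ candidate monomials. After clearing denominators, they become polynomials of degree at most $2D(p+1)$ in $p$ variables. These lie in a space of dimension at most $(2p+2)^p(D+1)^p<(D+1)^{p+1}$.

Thus the $t_{ij}$ are a zero of one of $2^{\mathcal O(m^2)}$ fixed nonzero polynomials, each of degree $2^{\mathcal O(m^2\log m)}$. By Lemma \ref{lm:line}(3), the $t_{ij}$ are independent, and each is uniform on $2^{m^3}$ values. The Schwartz--Zippel lemma bounds the probability of this event by $2^{\mathcal O(m^2\log m)-m^3}=o(1)$. This proves \eqref{eq:generic}.

\subsection{Counting the Atoms}

The measure $\nu$ has $2mk+\sum_{\mathcal F}e_\ell$ atoms away from the crossings. A crossing of two lines that are not free contributes $\frac12(1-\sigma_{ij}u_iv_j)$ atoms. Let $T$ be the number of remaining crossings, of which $T-E$ are nodes. By \eqref{eq:generic} and $E\le T$,
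\[
\sum_{\mathcal F}e_\ell+T-E\ \ge\ T-\frac E2-|\mathcal F|\ \ge\ \frac T2-|\mathcal F| .
\]
At each of these $T$ crossings, $\frac12(1-\sigma_{ij}u_iv_j)=\frac12$. Since $|\mathcal F|=z(u,v)$, summing the contributions gives \eqref{eq:sound}. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lm:sign}}

\subsection{A Bilinear Form}

Write the circuit with AND gates and negations, padded if necessary so that it is large. Introduce a $0/1$ variable for each input and each AND gate. The polynomial $xy-2xz-2yz+3z$ vanishes on $\{0,1\}^3$ when $z=x\wedge y$, and it is positive otherwise. Add these penalties over all gates, using $1-x$ for a negated value, and add $1$ minus the output. The result is a nonnegative integer quadratic $\Psi$ whose zeros correspond bijectively to the satisfying assignments.

Substitute $x_s=(1+\xi_0\xi_s)/2$ with $\xi\in\{\pm1\}^b$. Then $-4\Psi=\xi\tp w_0\xi$ for an integer matrix $w_0$ with polynomially bounded entries. Put
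\[
w=w_0+\Lambda I,\qquad \Lambda=1+\sum_{s,t}|(w_0)_{st}| .
\]
Every maximizer of $\xi\tp w\xi'$ over sign vectors has $\xi=\xi'$. The maximum is therefore $\Lambda b$ if the circuit is satisfiable, and at most $\Lambda b-4$ otherwise. For a uniquely satisfiable circuit, the only maximizers are $\pm(\xi^*,\xi^*)$, and all other values are at most $\Lambda b-1$.

\subsection{Rounding to Signs}

Let $W=\max|w_{st}|$, $K=(64b^2W)^4$ and $m=bK$. Divide the rows and the columns into $b$ groups of size $K$. In block $(s,t)$, draw the entries of $\sigma$ independently with mean $w_{st}/W$. Put $\Xi=\sigma-\mathbb E\sigma$.

With probability $1-o(1)$, every row sum and column sum of every block of $\Xi$ is at most $K^{3/4}$ in modulus, by Hoeffding's inequality. Also
\begin{equation}\label{eq:norm}
\|\Xi\|=\mathcal O(\sqrt m)\le bK^{3/4}
\end{equation}
with probability $1-o(1)$, by the standard bound for matrices with independent, centered, bounded entries \cite[Thm.~4.4.5]{vershynin}.

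Let $u^*=v^*$ repeat each entry of $\xi^*$ exactly $K$ times. For labels $u,v$, let $\bar u,\bar v\in[-1,1]^b$ be their group averages. Then $u\tp(\mathbb E\sigma)v=(K^2/W)\,\bar u\tp w\bar v$. Round the $2b$ averages independently to signs, preserving their means. Choose the sign of $\xi^*$ so that the outcome $(\xi^*,\xi^*)$ is at least as likely as its negative.

Let $\pi$ be the largest probability that a rounded coordinate differs from its value in $(\xi^*,\xi^*)$. Some other coordinate differs with probability at most $\frac12$. This is clear if $\pi\le\frac12$, and otherwise it follows from the choice of sign. So with probability at least $\pi/2$, the outcome is neither maximizer. Consequently $\bar u\tp w\bar v\le\Lambda b-\pi/2$.

Suppose that $(u,v)$ differs from $(u^*,v^*)$ in $d\ge1$ places. Some group contains at least $d/(2b)$ of them, so $\pi\ge d/(4bK)$. The form $\mathbb E\sigma$ thus decreases by at least
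\[
\frac{Kd}{8bW}=8bK^{3/4}d
\]
when $(u^*,v^*)$ is replaced by $(u,v)$. With $u'=u-u^*$ and $v'=v-v^*$, the form $\Xi$ changes by at most
\[
|(u')\tp\Xi v^*|+|(u^*)\tp\Xi v'|+|(u')\tp\Xi v'|\le2d\,bK^{3/4}+2d\|\Xi\|\le4bK^{3/4}d .
\]
The net decrease exceeds $2d\ge2z(u,v)$, which is \eqref{eq:stiff}. \hfill$\blacksquare$

\section{Proofs of Theorems \ref{th:sep} and \ref{th:lin}}

Recall that $n=\lfloor(N-2)/2\rfloor$. If a polynomial has degree $a$ in $x$ and degree $b$ in $y$, we call $a+b$ its \emph{size}. A finite set is \emph{minimally dependent} if it is not $n$-independent but all its proper subsets are.

\subsection{Dependent Sets Lie on Curves}

\begin{lemma}\label{lm:reider}
Let $Z\subset\C^2$ be minimally dependent, with $|Z|<N^2/8$. Then there is an integer $s$ with
\[
1\le s\le\frac{4|Z|}N,\qquad |Z|\ge\frac{sN}2-\frac{s^2}2,
\]
such that a nonzero polynomial of size at most $s$ vanishes on $Z$.
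\end{lemma}

\begin{proof}
We follow Reider's argument \cite{reider} on $\mathbb P^1\times\mathbb P^1$. Put $n'=n+2\ge N/2$ and $\mathcal L=\mathcal O(n',n')$. Then $R_n$ is the space of sections of $\mathcal K\otimes\mathcal L$, where $\mathcal K$ is the canonical bundle. By minimality, a section that vanishes at all but one point of $Z$ vanishes on $Z$. Under this Cayley--Bacharach condition, there is a rank-two vector bundle $\mathcal E$ with an exact sequence
\[
0\to\mathcal O\to\mathcal E\to\mathcal L\otimes\mathcal I_Z\to0
\]
\cite[Thm.~5.1.1]{huybrechts}. It has $c_1^2=2n'^2>4|Z|=4c_2$.

Bogomolov's inequality states that a slope-semistable rank-two bundle has $c_1^2\le4c_2$ \cite[Thm.~3.4.1]{huybrechts}. So $\mathcal E$ has a saturated invertible subsheaf $\mathcal M$ with $\mathcal M\cdot\mathcal L>n'^2$. There is no nonzero map $\mathcal M\to\mathcal O$, so the map $\mathcal M\to\mathcal L\otimes\mathcal I_Z$ is nonzero. It gives an effective divisor $D$ of class $\mathcal L-\mathcal M=(a,b)$ that contains $Z$.

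Put $s=a+b$. Then $n's=D\cdot\mathcal L<n'^2$, so $s<n'$. Since $\mathcal M$ is saturated,
\[
|Z|=c_2\ge\mathcal M\cdot D=n's-2ab\ge n's-s^2/2\ge n's/2 .
\]
Both claimed inequalities follow.
\end{proof}

\begin{lemma}\label{lm:curve}
A nonzero polynomial of size at most $s$ vanishes at no more than $s/\Delta+4s^2$ points of a $\Delta$-separated set of undamped nodes.
\end{lemma}

\begin{proof}
By summing over the factors, we may assume that the polynomial $D$ is irreducible, with degrees $(a,b)$ and $s=a+b$. If $ab=0$, it defines a line and the claim is clear. So let $a,b\ge1$.

The zeros of $D$ on the torus are also zeros of $D^*(x,y)=x^ay^b\,\overline{D(1/\bar x,1/\bar y)}$. If $D^*$ is not a multiple of $D$, there are at most $2ab$ of them by B\'ezout's theorem. Otherwise, for $|x|=1$, the nonzero roots in $y$ are invariant under $y\mapsto1/\bar y$. A simple root on the unit circle then stays on it as $x$ moves along the circle.

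Call a zero $p$ on the torus \emph{special} if $x=1$ or $\partial_yD=0$ there. Let $m_p$ be its multiplicity as a root in $y$. The other zeros on the torus form open arcs, each a graph over an interval of $f_x$ that starts at a special point. At most $m_p$ arcs start at $p$.

The curves $D=0$ and $\partial_yD=0$ meet at $p$ with multiplicity at least $m_p-1$, so $\sum_p(m_p-1)\le2ab$. The special points with $x=1$ have total multiplicity at most $b$, and the others have $m_p\le2(m_p-1)$. Hence there are at most $4ab+b$ special points, and at most that many arcs.

Along all the arcs, each value of $f_x$ is taken at most $b$ times and each value of $f_y$ at most $a$ times. Their total $\ell_1$ length is thus at most $s$. An arc of length $\lambda$ carries at most $\lambda/\Delta+1$ separated points. The total is at most $s/\Delta+8ab+2b\le s/\Delta+4s^2$.
\end{proof}

\subsection{Proof of Theorem \ref{th:sep}}

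Suppose that the nodes contain a minimally dependent set. Lemmas \ref{lm:reider} and \ref{lm:curve} give $1\le s\le4L/N$ with
\[
\frac{sN}2-\frac{s^2}2\le\frac{sN}{2+\delta}+4s^2 .
\]
This forces $s\ge\delta N/27$, and so $L\ge\delta N^2/108$, contrary to the assumption. The nodes are therefore $n$-independent, and Lemma \ref{lm:pencil} applies. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:lin}}

We use the fact that a system of polynomial equations and inequations in a fixed number of variables can be solved in time polynomial in its number of polynomials, their degrees and their bit lengths \cite{basu}. If $N\le384c^3$, this applies directly to \eqref{eq:model}. So assume $N>384c^3$.

\emph{Step 1: An irreducible curve $D$ of size $s\le4c$ contains at most $sN/2$ nodes.} If $D$ has degrees $(a,b)$, the sample matrices of measures on $D$ lie in a space of dimension $N^2-(N-a)(N-b)\le sN$. Suppose that $D$ contains $q>sN/2$ nodes. The map from the irreducible variety $(D\times\C)^q$, of dimension $2q$, to this space has no isolated point in any fiber. These $q$ atoms can thus be perturbed without changing $\X$, which contradicts identifiability.

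\emph{Step 2: Deleting at most $36c^3$ nodes leaves an $n$-independent set.} Call an irreducible curve of size $s\le4c$ \emph{heavy} if it contains more than $sN/2-9c^2$ nodes. A heavy curve contains more than $N/3$ nodes, and two of them share at most $16c^2$. Any $4c$ heavy curves would contain more than $4cN/3-128c^4\ge cN$ nodes, so there are fewer than $4c$.

Delete $9c^2$ nodes from each heavy curve. By Step 1, every irreducible curve of size $s\le4c$ now contains at most $sN/2-9c^2$ nodes. Summing over components gives the same bound for reducible curves. By Lemma \ref{lm:reider}, a minimally dependent set would put at least $sN/2-8c^2$ nodes on a curve of size at most $s\le4c$. So none remains.

\emph{Step 3: Solve for the deleted atoms.} For each $e\le\min\{36c^3,L\}$, treat $e$ atoms as unknowns, and let $\X'$ be $\X$ minus their samples. Put $r=L-e$. If $r=0$, impose $\X'=0$. Otherwise, introduce two more unknowns $\lambda,\lambda'$ and set
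\[
\mathbf B=\Big(\tbinom ij\lambda^{i-j}\Big)_{0\le i<(n+1)^2,\ 0\le j<r}.
\]
Form $\mathbf H,\mathbf M_x,\mathbf M_y$ from $\X'$ as in \eqref{eq:pencil}. Let $\mathbf g=\mathbf B\tp\mathbf H\mathbf e_0$, where $\mathbf e_0$ represents the constant monomial. Require that $\mathbf B\tp\mathbf H\mathbf B$ is invertible, that $\mathbf M_x$ and $\mathbf M_y$ commute, that $\mathbf M_x+\lambda'\mathbf M_y$ has distinct eigenvalues, and that
\[
X'_{\alpha\beta}=\mathbf g\tp\mathbf M_x^\alpha\mathbf M_y^\beta(\mathbf B\tp\mathbf H\mathbf B)^{-1}\mathbf g,\qquad0\le\alpha,\beta<N .
\]
After clearing denominators, this is a system in at most $108c^3+2$ complex variables. Its degrees and bit lengths are polynomially bounded.

The deleted atoms of Step 2 solve it for generic $\lambda,\lambda'$. Indeed, the remaining nodes have an evaluation matrix $\mathbf V$ of full row rank. Then $\det(\mathbf{VB})$ is a nonzero multiple of the Wronskian of $r$ linearly independent polynomials in $\lambda$, so it is not identically zero. The other conditions follow from \eqref{eq:pencil}.

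Conversely, for any solution, diagonalizing $\mathbf M_x$ and $\mathbf M_y$ together decomposes $\X'$ with at most $r$ atoms. This gives a decomposition of $\X$ with at most $L$ atoms, which is $\mu$ by identifiability. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:rank}}

It suffices to decide circuit satisfiability with bounded error, since $\mathrm{NP}\subseteq\mathrm{BPP}$ implies $\mathrm{NP}=\mathrm{RP}$.

\subsection{Square Arrays}

Apply Appendix C to an arbitrary circuit, and let $F^*=\max u\tp\sigma v$. This maximum is the same over signs and over labels. By \eqref{eq:count} and \eqref{eq:sound}, the least number of atoms for $\X$ is within $2m$ of $2mk+\frac12(m^2-F^*)$. By \eqref{eq:norm},
\[
F^*=\frac{K^2}W\max_{\xi,\xi'}\xi\tp w\xi'+\mathcal O(m^{3/2}),\qquad m^{3/2}=o(K^2/W).
\]
The least number of atoms therefore determines the integer $\max\xi\tp w\xi'$, with probability $1-o(1)$. This decides satisfiability.

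\subsection{Ternary Forms}

A measure $\mu$ on $\C^2$ defines the form $\int(z_0+xz_1+yz_2)^{2h}\,d\mu$. Its Waring rank is the least number of points of $\mathbb P^2$ whose evaluation functionals, on forms of degree $2h$, span the functional given by $\mu$.

Take the $r=2m+1$ lines $y=\ell x+\ell^2$, $1\le\ell\le r$, each parametrized by $x$. Any two cross and no three are concurrent. There are $rm$ crossings, with $2m$ on each line. Put $h=3r^2$, $N=2h+1$ and $k=h+1-m$. Give each crossing a sign $\sigma_{\ell\ell'}$. Between the first $m$ lines and the next $m$, use the matrix of Appendix C. Elsewhere use independent unbiased signs.

Let $A_\ell$ be the monic polynomial of the crossings on line $\ell$. Use \eqref{eq:omega} and \eqref{eq:states} with $\kappa=1$. At the crossing of $\ell<\ell'$, prescribe $P_\ell=1$ and $P_{\ell'}=\tau_{\ell\ell'}$, where $\tau_{\ell\ell'}$ is uniform on $\{1,\dots,2^{m^3}\}$. Prescribe the values of $Q_\ell$ and $Q_{\ell'}$ there so that the two residues are $1$ and $-\sigma_{\ell\ell'}$.

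Rational polynomials of degree $k$ with these values exist, with $A_\ell P_\ell Q_\ell$ squarefree. To find $P_\ell$, add to the Lagrange interpolant an integer multiple of $A_\ell$ times a product of $k-2m$ new distinct linear factors. All but $\mathcal O(k)$ multipliers give a squarefree polynomial. Construct $Q_\ell$ in the same way, also avoiding the roots of $P_\ell$. All choices of states then give the same rational ternary form.

Appendix B applies to decompositions with at most $rk+rm$ points, after the following changes.
\begin{enumerate}
\item Replace $R_t$ by the forms of degree $t$, the product $A(x)A(y)$ by the product of the $r$ linear forms, and \eqref{eq:isolate} by multiples of the product of all but one of them. Then $r_{Z_0}(h)\ge r(k-m)$, and hence $|Z|-r_Z(h)\le4rm$. The strict growth of $r_Z$ is seen in any affine chart that contains $Z$. Since $4rm+r\le h$, all points lie on the lines. The $rm\le2h$ crossings are independent in degree $2h$, so the splitting into lines is unchanged.
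\item A line may carry an atom at infinity, which affects only the moment of order $N-1$. Count it among the $k+e$ atoms. Then $\deg S=k+e-1$ and $G-G_\pm=\mathcal O(z^{-N})$, so \eqref{eq:UV} still holds with degrees at most $e$. Such a line is free, because $G=G_\pm$ would force the weight at infinity to vanish.
\item In the proof of \eqref{eq:generic}, the line with the larger index plays the role of the horizontal line at each crossing. There are still $\mathcal O(m^2)$ crossings, so the probability bound is the same.
\end{enumerate}
With probability $1-o(1)$, the Waring rank is thus within $r$ of
\[
rk+\frac12\Big(rm-\max_{u\in\{\pm1\}^r}\sum_{\ell<\ell'}\sigma_{\ell\ell'}u_\ell u_{\ell'}\Big).
\]
By the matrix norm bound used in \eqref{eq:norm}, the unbiased signs change this maximum by $\mathcal O(m^{3/2})$. The conclusion follows as for square arrays. \hfill$\blacksquare$

\end{document}
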